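# LOWER BOUNDS FOR LINEAR COMPLEMENTARITY PROBLEMS WHOSE PIVOTAL TRANSFORMS HAVE NONNEGATIVE DIAGONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murthy, Parthasarathy, and Sriparna [*SIAM J. Matrix Anal. Appl.*, 19 (1998), pp. 898–905] introduced the class $\Lambda$ of matrices whose principal pivotal transforms all have nonnegative diagonals, and proved that a rank condition, property (D), forces such a matrix into $\boldsymbol{P_0}$. We measure the failure of (D) by an integer, the defect, and examine how far their theorem extends. We prove that (i) a matrix of defect at most $k$ is in $\boldsymbol{P_0}$ if its principal pivotal transforms have no negative principal minor of order at most $2k+1$, and this order is best possible; (ii) every integer $d\neq0$ is the degree of a matrix in $\Lambda\cap\boldsymbol{R_0}$ of order at most $10\log_2|d|+18$; and (iii) the linear complementarity problem, with right-hand side given in binary, is PPAD-complete for a class of completely-$\boldsymbol{Q}$ matrices in $\Lambda$ of defect at most two. In (iii), each row is a run of ones that begins or ends on the diagonal, with zeros elsewhere, and the matrix differs in rank at most two from a rearranged unit triangular matrix. For matrices with such rows, the problem is polynomially solvable if the defect is zero or if such a decomposition with rank one is given.

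**Key words.** linear complementarity problem, principal pivoting, adequacy, degree, consecutive ones, PPAD

**AMS subject classifications.** 90C33, 68Q17

## 1. Introduction.

For $A\in\boldsymbol{R}^{n\times n}$ and $q\in\boldsymbol{R}^n$, the linear complementarity problem (LCP) $(q,A)$ asks for a vector $z$ with

$$\min(z,\;Az+q)=0, \tag{1.1}$$

the minimum being taken coordinatewise. We write $S(q,A)$ for the solution set and $w$ for $Az+q$. The matrix is in $\boldsymbol{Q}$ if (1.1) is solvable for all $q$, in $\boldsymbol{Q_0}$ if it is solvable whenever $z\ge0$, $w\ge0$ is feasible, and in $\boldsymbol{R_0}$ if $S(0,A)=\{0\}$. It is completely-$\boldsymbol{Q}$ if all its principal submatrices are in $\boldsymbol{Q}$.

Let $\bar n=\{1,\dots,n\}$. For $\alpha\subseteq\bar n$, put $m(\alpha)=\det A_{\alpha\alpha}$, with $m(\emptyset)=1$. The classes $\boldsymbol{P}$ and $\boldsymbol{P_0}$ are defined by $m>0$ and $m\ge0$, respectively. When $m(\alpha)\ne0$, exchanging $z_\alpha$ and $w_\alpha$ in the relation $w=Az$ gives the principal pivotal transform (PPT) $M=\wp_\alpha(A)$, and

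$$\det M_{\beta\beta}=m(\alpha\triangle\beta)/m(\alpha). \tag{1.2}$$

For $A\in\boldsymbol{R_0}$, let $\deg A$ be the topological degree of $z\mapsto\min(z,Az)$. We use the following standard facts [4]. For $q$ outside finitely many hyperplanes, $|\deg A|\le|S(q,A)|\le2^n$, and a nonzero degree implies $A\in\boldsymbol{Q}$. Pivoting on $\alpha$ preserves $\boldsymbol{Q}$ and $\boldsymbol{R_0}$ and multiplies the degree by the sign of $m(\alpha)$. Degrees multiply under direct sums. A strictly copositive matrix is a completely-$\boldsymbol{Q}$ matrix in $\boldsymbol{R_0}$ of degree one.

Tucker [13] showed that $A\in\boldsymbol{P}$ exactly when every PPT of $A$ has a positive diagonal. Murthy, Parthasarathy, and Sriparna [10] considered the weak form of this test: $A\in\Lambda$ if every PPT has a nonnegative diagonal. By (1.2), this says that $m(\alpha)\,m(\alpha\cup\{i\})\ge0$ for all $\alpha$ and $i$. They say that $A$ has property (D) if the columns of $A_{\cdot\alpha}$ are dependent whenever $m(\alpha)=0$. Their Theorem 2.5 states that a matrix in $\Lambda$ with property (D) is in $\boldsymbol{P_0}$. It is then column adequate, so $w$ is constant on each $S(q,A)$ [4, 6]. Our subject is what remains when (D) is relaxed or dropped.

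We first extend that theorem to matrices of any defect and show that the extension is sharp (Theorem 2.3).

Next we ask whether solvability can take the place of (D). For the subclass of $\Lambda$ formed by the fully semimonotone matrices it can: Stone's conjecture that such a matrix is in $\boldsymbol{P_0}$ whenever it is in $\boldsymbol{Q_0}$ is proved in a recent preprint of Miri and Effati [8]. We show that $\Lambda\cap\boldsymbol{Q}\subseteq\boldsymbol{P_0}$ holds exactly for $n\le3$, and that every nonzero degree occurs in $\Lambda$ at logarithmic order (Theorem 2.9). Thus a matrix in $\Lambda$ can have exponentially many solutions for almost every $q$, whereas a $\boldsymbol{P_0}$-matrix has at most one for almost every $q$. Exponentially large degrees were known for unrestricted matrices [9].

Our main lower bound, Theorem 3.5, is that the LCP is PPAD-complete within $\Lambda\cap\boldsymbol{Q}$ already at defect two. PPAD-completeness is known for strictly copositive matrices (see [1]) and for divisible public goods games on arbitrary directed networks [11], which lead to zero–one matrices. The closest work is that of Mehta [7], who encodes $k$-dimensional fixed point problems by a triangular complementarity system with feedback of rank $k$. We borrow this plan and use her hardness theorem. Her systems inherit arbitrary coefficients from a circuit, with no control on principal minors. What we add is that the encoding can be done inside $\Lambda$, by zero–one matrices with consecutive ones, all the numerical data being moved into $q$.

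Section 2 contains the results on minors and degree, and section 3 those on complexity.

## 2. Results on the class $\Lambda$.

We begin with a quantitative form of property (D).

DEFINITION 2.1. *The defect of $A$ is $\delta(A)=\max_\alpha\,(\operatorname{rank}A_{\cdot\alpha}-\operatorname{rank}A_{\alpha\alpha})$.*

Property (D) is equivalent to $\delta(A)=0$. Indeed, if (D) holds and $\beta\subseteq\alpha$ indexes a column basis of $A_{\cdot\alpha}$, then $m(\beta)\ne0$, so $\operatorname{rank}A_{\alpha\alpha}\ge|\beta|$. The converse is immediate.

Call $B$ a *cycle matrix* if its nonzero entries are in the positions of a cyclic permutation of all its indices. The next lemma is a standard shortest cycle argument.

LEMMA 2.2. *If $A\notin\boldsymbol{P_0}$, there are $\alpha\subset\beta$ with $m(\alpha)>0>m(\beta)$ such that the principal submatrix $B$ of $\wp_\alpha(A)$ indexed by $\beta\setminus\alpha$ is a cycle matrix with $\det B<0$.*

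*Proof.* Take $\beta$ minimal with $m(\beta)<0$, and then $\alpha\subset\beta$ maximal with $m(\alpha)>0$. By (1.2), $\det B<0$ and all other nonempty principal minors of $B$ vanish. Since $B$ is nonsingular, its digraph has a cycle, possibly a loop. The vertex set $\gamma$ of a shortest cycle spans no further arc. Hence $B_{\gamma\gamma}$ is a cycle matrix. It is nonsingular, so $\gamma=\beta\setminus\alpha$. ∎

THEOREM 2.3. *Suppose $\delta(A)\le k$. Then $A\in\boldsymbol{P_0}$ if and only if no PPT of $A$ has a negative principal minor of order at most $2k+1$. For every $k\ge1$, the statement is false with $2k$ in place of $2k+1$.*

*Proof.* Necessity follows from (1.2). Suppose $A\notin\boldsymbol{P_0}$, take $\alpha,\beta,B$ from Lemma 2.2, and let $\ell$ be the order of $B$. Choose a set $\gamma$ of $\lfloor\ell/2\rfloor$ pairwise nonconsecutive vertices of the cycle, and put $\tau=\alpha\cup\gamma$. The Schur complement of $A_{\alpha\alpha}$ in $A_{\tau\tau}$ is $B_{\gamma\gamma}=0$, so $\operatorname{rank}A_{\tau\tau}=|\alpha|$. The columns of $A_{\cdot\tau}$ are independent because $m(\beta)\ne0$. Therefore $\lfloor\ell/2\rfloor\le k$, and $\det B$ is a negative minor of order at most $2k+1$.

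For the last assertion, let $-A$ be the cyclic permutation matrix of order $2k+1$. Then $\det A=-1$. The only PPTs are $A$ and $A^{-1}$, and their principal minors of orders $1,\dots,2k$ vanish. For a proper subset $\alpha$, the nullity of $A_{\alpha\alpha}$ is the number of maximal runs of $\alpha$ around the cycle. Hence $\delta(A)=k$. ∎

The case $k=0$ is Theorem 2.5 of [10]. We now drop the bound on the defect and assume solvability instead.

PROPOSITION 2.4. *If $A\in\boldsymbol{R}^{n\times n}\cap\Lambda\cap\boldsymbol{Q}$ and $n\le3$, then $A\in\boldsymbol{P_0}$.*

*Proof.* Every $\boldsymbol{Q}$-matrix has the following property:

$$\text{for each } i \text{ there is an } \alpha\not\ni i \text{ with } m(\alpha)\,m(\alpha\cup\{i\})\ne0. \tag{2.1}$$

Indeed, the full-dimensional complementary cones have a closed and dense union, so they cover $\boldsymbol{R}^n$. Let $C$ be a nonsingular complementary matrix whose cone contains $q=A_{\cdot i}-e_i$. Its $i$th column is one of $e_i$ and $-A_{\cdot i}$. Call the other one $c'$. Then $0\le(C^{-1}q)_i=-1-(C^{-1}c')_i$. So $(C^{-1}c')_i\neq0$, and replacing the $i$th column by $c'$ leaves $C$ nonsingular. This proves (2.1).

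Suppose $A\notin\boldsymbol{P_0}$. After pivoting, $A$ has a principal cycle submatrix with negative determinant. Its order is at least two because $A\in\Lambda$, and is less than $n$ by (2.1). Thus $n=3$, and we may assume $m(1)=m(2)=0>m(12)$.

Membership in $\Lambda$ gives $m(3)\ge0\ge m(123)$. If both these minors are nonzero, it also gives $m(13)=m(23)=0$, contrary to (2.1). They cannot both vanish, again by (2.1). Pivoting on $\{1,2\}$ if necessary, assume $m(3)>0=m(123)$. Now (2.1) and $A\in\Lambda$ give $m(13),m(23)>0$. After a positive scaling of rows,

$$A=\begin{bmatrix}0&\sigma&a\\ \sigma&0&b\\ c&d&e\end{bmatrix},\qquad \sigma=\pm1,\quad ac<0,\quad bd<0,\quad e=\sigma(bc+ad)>0.$$

The products $bc$ and $ad$ have the same sign, which must be $\sigma$.

If $\sigma=1$, then $ab<0$, and by symmetry we may take $a>0>b$. For $q=(1,-1,0)^t$, a solution would have $w_1>0$, hence $z_1=0$, hence $w_2<0$.

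If $\sigma=-1$, then $a,b>0$, since every row of a $\boldsymbol{Q}$-matrix has a positive entry. The third row is then $|d|A_{1\cdot}+|c|A_{2\cdot}$. For $q=(-1,0,0)^t$, a solution would have $w_3=|d|(w_1+1)+|c|w_2>0$, hence $z_3=0$, hence $w_1<0$. Both cases contradict $A\in\boldsymbol{Q}$. ∎

Our main constructions come from equations in maxima and minima. Writing such equations as an LCP is familiar from the theory of games; see, for example, [3]. We need the fact that the resulting matrices lie in $\Lambda$ even when an unknown is defined twice or not at all.

DEFINITION 2.5. *Let $x_0=0$, and consider $n$ equations in $x_1,\dots,x_n$, the $i$th being*

$$x_{k_i}=\max(x_{a_i},x_{b_i})\quad(\sigma_i=1)\qquad\text{or}\qquad x_{k_i}=\min(x_{a_i},x_{b_i})\quad(\sigma_i=-1),$$

*with $k_i,a_i,b_i\in\{0,\dots,n\}$. Define matrices $Z$ and $W$ by*

$$(Zx)_i=\sigma_i(x_{k_i}-x_{a_i}),\qquad (Wx)_i=\sigma_i(x_{k_i}-x_{b_i}).$$

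*If $Z$ is nonsingular, call $A=WZ^{-1}$ a min–max matrix.*

The equations say that $\Phi(x)=\min(Zx,Wx)$ vanishes. A direct sum of min–max matrices is a min–max matrix, as one sees by letting two systems share only $x_0$.

LEMMA 2.6. *A min–max matrix is totally unimodular, its diagonal entries are $0$ or $1$, and its PPTs are min–max matrices. In particular, it belongs to $\Lambda$.*

*Proof.* Nonsingularity of $Z$ means that the edges $\{k_i,a_i\}$ form a tree on $\{0,\dots,n\}$. So $A^t$ is a network matrix and is totally unimodular [12, section 19.3]. The vector $x=Z^{-1}e_i$ is constant on each of the two components left when the $i$th edge is deleted. Hence $x_{b_i}$ equals $x_{k_i}$ or $x_{a_i}$, and the diagonal entry $(Wx)_i$ is $0$ or $1$.

Exchanging $a_i$ and $b_i$ for $i\in\alpha$ exchanges the corresponding rows of $Z$ and $W$. The new $Z$ has determinant $m(\alpha)\det Z$. When this is nonzero, the new min–max matrix is $\wp_\alpha(A)$. ∎

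DEFINITION 2.7. *A square zero–one matrix is anchored if, for each $i$, the ones in row $i$ occupy an interval of consecutive columns that has $i$ as its first or last element.*

Put $z_i=x_i-x_{i-1}$, so that $z$ lists the gaps between points $x_0,\dots,x_n$ on a line. If row $i$ occupies $\{l+1,\dots,i\}$ or $\{i,\dots,r\}$, the $i$th equation of (1.1) reads, respectively,

$$x_i=\max(x_{i-1},\,x_l-q_i)\qquad\text{or}\qquad x_{i-1}=\min(x_i,\,x_r+q_i). \tag{2.2}$$

Taking $q=0$ shows that anchored matrices are min–max matrices, and hence lie in $\Lambda$. Being nonnegative with unit diagonal, they are also strictly copositive and completely-$\boldsymbol{Q}$.

*Example* 2.8. The anchored matrix

$$E=\begin{bmatrix}1&1&1&0\\1&1&0&0\\0&0&1&1\\0&1&1&1\end{bmatrix}$$

has determinant $-1$. Thus $E\oplus I$ shows that Proposition 2.4 fails for every $n\ge4$. The PPT $E^{-1}$ is a min–max matrix in $\boldsymbol{R_0}$ of degree $-1$.

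THEOREM 2.9. *For every integer $d\ne0$ there is a totally unimodular matrix $A\in\Lambda\cap\boldsymbol{R_0}$ with $\deg A=d$ and of order at most $10\log_2|d|+18$.*

*Proof.* It suffices to construct, for $d\ge1$, a min–max matrix in $\boldsymbol{R_0}$ of degree $\pm d$ and order at most $10\log_2d+14$. A direct sum with $E^{-1}$ then gives the other sign.

Let $r=\lfloor\log_2d\rfloor+2$, so that $2d<2^r$. For $\xi\in\{0,1\}^r$, put $\varphi(\xi)=1$ if $\xi$ has an even number of ones and is the binary expansion of a number less than $2d$. Put $\varphi(\xi)=0$ otherwise. Exactly one of $2t$ and $2t+1$ has an even number of ones, so $\varphi$ takes the value $1$ exactly $d$ times.

Parity can be computed with negations and $3(r-1)$ binary AND/OR gates. Comparison with $2d$, done digit by digit, needs at most $r-1$ binary gates. So $\varphi$ has a circuit with $s\le4r-3$ binary gates, the last being an AND.

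Introduce an unknown $h$ and, for each input $j$, a pair of unknowns with the equations

$$h=\max(p_j,p_j'),\qquad x_0=\min(p_j,p_j'). \tag{2.3}$$

Give each binary gate $g$ a new pair. For an AND gate with incoming pairs $(p,p')$ and $(\tilde p,\tilde p')$, impose

$$p_g=\min(p,\tilde p),\qquad p_g'=\max(p',\tilde p').$$

For an OR gate, exchange min and max. A negation reverses the order of a pair. At the last gate, use a single unknown for both $p_g$ and $p_g'$, and keep both equations. There are now $n=2r+2s\le10\log_2d+14$ equations in $n$ unknowns. Write $\Phi=(\Phi',\Phi_n)$, where $\Phi_n$ belongs to the max equation of the last gate.

By (2.3), the zeros of $\Phi'$ form the rays $\{tx^\xi:t\ge0\}$, $\xi\in\{0,1\}^r$. Here $x^\xi$ has $h=1$ and $(p_j,p_j')=(\xi_j,1-\xi_j)$. Each intermediate pair holds the truth value of its gate and the negation of that value, and the last unknown equals $\varphi(\xi)$. Consequently,

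$$\Phi_n(tx^\xi)=t\,(2\varphi(\xi)-1).$$

So the positively homogeneous map $\Phi$ vanishes only at $0$, and $\Phi^{-1}(e_n)=\{x^\xi:\varphi(\xi)=1\}$.

We compute the local degree at such a point $x^\xi$. Nearby zeros of $\Phi'$ lie on the ray through $x^\xi$, where $\Phi_n=h$. The straight-line homotopy from $\Phi$ to $\Theta=(\Phi',h)$ therefore takes the value $e_n$, near $x^\xi$, only at $x^\xi$. Thus $\Phi$ and $\Theta$ have the same local degree there.

Order both the unknowns and the components of $\Theta$ with $h$ first, then the inputs, and then the gates in their order of evaluation. Near $x^\xi$ the map $\Theta$ is block triangular with constant diagonal blocks. Those for $h$ and the gate unknowns are $\pm1$, independently of $\xi$. The block for input $j$ is

$$\begin{bmatrix}-1&0\\0&1\end{bmatrix}\ \text{ if }\xi_j=1,\qquad \begin{bmatrix}0&-1\\1&0\end{bmatrix}\ \text{ if }\xi_j=0.$$

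Hence $\Theta$ is a local homeomorphism of local degree $\epsilon(-1)^{\xi_1+\dots+\xi_r}$, where $\epsilon=\pm1$ does not depend on $\xi$. The exponent is even whenever $\varphi(\xi)=1$, so $\deg\Phi=\epsilon d$.

In particular $\Phi$ is onto, so one of its linear pieces is nonsingular. Name the two arguments of each equation so that this piece is $Z$, and let $A=WZ^{-1}$. Then $\min(z,Az)=\Phi(Z^{-1}z)$, whence $A\in\boldsymbol{R_0}$ and $\deg A=\pm d$. ∎

Any matrix of degree $d$ has order at least $\log_2|d|$, so the logarithmic growth cannot be improved. Padding with an identity matrix gives the following.

COROLLARY 2.10. *For every $n\ge18$ there is an $A\in\boldsymbol{R}^{n\times n}\cap\Lambda\cap\boldsymbol{Q}$ such that $|S(q,A)|\ge\lfloor2^{(n-18)/10}\rfloor$ for all $q$ outside finitely many hyperplanes.*

## 3. Complexity at defect two.

A *$k$-decomposition* of $A$ is an expression $A=T+R$ in rational matrices, where $\operatorname{rank}R\le k$ and $T$ is a principal rearrangement of a triangular matrix with unit diagonal. Every $T_{\alpha\alpha}$ is nonsingular, so $\operatorname{rank}A_{\alpha\alpha}\ge|\alpha|-k$, and hence $\delta(A)\le k$. All numbers in this section are encoded in binary.

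DEFINITION 3.1. *A min–max circuit has inputs $v_0,\dots,v_k$ and forms further nodes from earlier ones by the operations $\max(f,g)$, $\min(f,g)$, and $f+c$ with $c$ rational. An averaging circuit may also form $(f+g)/2$. A linear circuit has inputs $y_1,\dots,y_k$ and rational constants, and uses maxima, sums, and multiplication by rational constants.*

If $\Gamma$ is the sum of the numbers $|c|$ in an averaging circuit, induction shows that each node satisfies

$$\min_i v_i-\Gamma\le f(v)\le\max_i v_i+\Gamma. \tag{3.1}$$

Throughout, $y_j=v_j-v_{j-1}$. For a rational $K>0$, put

$$\Omega=\{v:\ \|y\|_\infty\le2K\},\qquad \kappa(a,f)=\max\bigl(a-K,\ \min(f,\,a+K)\bigr).$$

LEMMA 3.2. *Given $K$ and a min–max circuit with nodes $f_j,g_j$ $(j\in\bar k)$, one can construct in polynomial time an anchored matrix $A$ with a $k$-decomposition, a vector $q$, and an affine map taking $S(q,A)$ bijectively onto the set of vectors $y$ arising from solutions $v$ of*

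$$\kappa(v_{j-1},f_j(v))=\kappa(v_j,g_j(v)),\qquad j\in\bar k. \tag{3.2}$$

*All solutions of (3.2) lie in $\Omega$.*

*Proof.* The last assertion holds because $|\kappa(a,f)-a|\le K$. Add the nodes

$$f_j^*=\min(f_j,\,v_{j-1}+K),\qquad g_j^*=\max(g_j,\,v_j-K)$$

to the circuit, and let $\rho=2kK+\Gamma$ for the enlarged circuit. On $\Omega$, every node is within $\rho$ of $v_0$.

We build an ordered list of points, with one equation of type (2.2) for each gap. Both (2.2) and (3.2) are invariant under a common translation of the unknowns, so no point need be fixed at zero. Begin with the central points

$$u_0,\ s_1,\ u_1,\ \dots,\ s_k,\ u_k,$$

and write $v_j=u_j-2jK$. Further points will be appended at the two ends. Each is defined by its equation from earlier points other than the $s_j$, and so is a function of $v$.

Say that a point *carries* a node $f$ with offset $c$ if it equals $f(v)+c$ on $\Omega$. Thus $u_j$ carries $v_j$ with an offset in $[0,\rho]$. A point carrying $f$ also carries every shift of $f$, so shifts need no new points.

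Process the min and max gates in order. Suppose the $t$th is $\max(f,g)$, where $f,g$ are carried by points $X,Y$ with offsets $c,c'$. If $x$ is currently the last point, append $x'$ and $x''$ on the right, with the equations

$$x'=\max(x,\ X-c+3t\rho),\qquad x''=\max(x',\ Y-c'+3t\rho).$$

By induction, $x$ carries a node with offset at most $(3t-2)\rho$. On $\Omega$ we therefore have $x\le v_0+(3t-1)\rho\le f+3t\rho$. Hence $x''$ carries $\max(f,g)$ with offset $3t\rho$. For a min gate, append two points on the left in the same way, using min and the offset $-3t\rho$.

Let $L_j$ and $R_j$ be the points so constructed for $f_j^*$ and $g_j^*$, with offsets $c_j$ and $c_j'$. They lie to the left and to the right of the central points, respectively. Assign to the two gaps at $s_j$ the equations

$$\begin{aligned}s_j&=\max\bigl(u_{j-1},\ L_j-c_j+(2j-1)K\bigr),\\ s_j&=\min\bigl(u_j,\ R_j-c_j'+(2j-1)K\bigr).\end{aligned} \tag{3.3}$$

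Every gap now has one equation of type (2.2). This defines $A$ and $q$.

Consider any solution. The equations of $L_j$ and $R_j$ refer directly to $u_{j-1}$ and $u_j$. Whether or not $v\in\Omega$, they give

$$L_j-c_j\le v_{j-1}+K,\qquad R_j-c_j'\ge v_j-K.$$

By (3.3), both gaps at $s_j$ lie in $[0,2K]$. Their sum is $y_j+2K$, so $v\in\Omega$. On $\Omega$, the right-hand sides in (3.3) are the two sides of (3.2), each increased by $(2j-1)K$. Thus $v$ solves (3.2). Conversely, a solution of (3.2) lies in $\Omega$ and determines all the points uniquely, with all equations satisfied. This gives the bijection.

It remains to find the decomposition. Call the two gaps at $s_j$ the $j$th *central pair*. The row of an appended gap consists of that gap, some gaps appended earlier, and some complete central pairs, because its interval does not end at any $s_j$. The row of a central gap consists of that gap, some appended gaps, and some other complete central pairs.

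Let $R$ collect the complete central pairs in every row. Then $\operatorname{rank}R\le k$. The matrix $T=A-R$ is lower triangular with unit diagonal when the appended gaps are listed in order of creation and the central gaps are listed last. ∎

A min–max circuit has no gate for adding two nodes. It can nevertheless approximate their average by repeated folding, a device in the spirit of Ben-Tal and Nemirovski [2].

LEMMA 3.3. *Given an averaging circuit, $K$, and a rational $\eta\in(0,1]$, one can construct in polynomial time a min–max circuit that has, for each original node $f$, a node $\tilde f$ with $|\tilde f-f|\le\eta$ on $\Omega$.*

*Proof.* Suppose $|a-b|\le D$, and put

$$a'=\max(a,b)-D/4,\qquad b'=\min(a,b)+D/4. \tag{3.4}$$

Then $a'+b'=a+b$ and $a'-b'=|a-b|-D/2$, so $|a'-b'|\le D/2$. Repeat with $D/2$, $D/4$, and so on. After $L$ steps, both numbers are within $2^{-L}D$ of $(a+b)/2$.

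Let the circuit have $N$ nodes. Take $D=2(2kK+\Gamma)+2$ and the least $L$ with $2^{-L}D\le\eta/N$, and replace every average by $L$ steps of (3.4). All the original operations are nonexpansive in the maximum norm. By induction, the error at node $t$ is at most $t\eta/N\le1$ on $\Omega$. Together with (3.1), this bound ensures at each stage that the two numbers to be averaged differ by at most $D$. ∎

LEMMA 3.4. *Given a linear circuit computing a function $G(y)$, one can construct in polynomial time a rational $\lambda>0$ and an averaging circuit with nodes $f,g$ such that $G(y)=\lambda\,(g(v)-f(v))$ for all $v$.*

*Proof.* Let $\Delta$ be the product of the denominators of the multipliers, and scale node $t$ by $\Delta^t$. The scaled nodes can be computed with integer multipliers of polynomial length. Use repeated doubling for these, and write $\max(a,b)=a+(b-a)^+$. We obtain a circuit of polynomial size for a positive multiple of $G$ whose only gates are sums, negations, and positive parts.

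We represent each of its nodes as $2^e(g-f)$. For an input or a constant, take $e=0$ and $(g,f)=(v_j,v_{j-1})$ or $(v_0+c,v_0)$. Negation exchanges $g$ and $f$. The positive part replaces $g$ by $\max(g,f)$.

Replacing $g$ by $(g+f)/2$ and $e$ by $e+1$ does not change the value represented. So, to add two nodes, we first make their exponents equal. We then average the two $g$'s, average the two $f$'s, and increase the exponent by one. No exponent exceeds the number of gates, so the construction is polynomial. ∎

We use the following results on finding an exact fixed point of a map, given by a linear circuit, from a box into itself. The problem is in PPAD (Etessami and Yannakakis [5]). It is PPAD-hard on $[0,1]^2$, and it is solvable in polynomial time on an interval (Mehta [7, Theorem 14 and section 2.3]).

THEOREM 3.5. *The following problem is PPAD-complete: given an anchored matrix $A$ with a $2$-decomposition and an integer vector $q$, find a rational $z\in S(q,A)$. Every such matrix is a totally unimodular, completely-$\boldsymbol{Q}$ matrix in $\Lambda$ with $\delta(A)\le2$.*

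*Proof.* The properties of $A$ have already been established. Since $A-I\ge0$, the map $z\mapsto(z-Az-q)^+$ sends $[0,\|q\|_\infty]^n$ into itself. Its fixed points solve $(q,A)$, so the problem is in PPAD.

For hardness, let a linear circuit compute $F:[0,1]^2\to[0,1]^2$. It suffices to find a rational $p\in[0,1]^2$ with $\|p-F(p)\|_\infty\le\varepsilon$, for a suitable $\varepsilon\in(0,1)$ of polynomial length. We recall the usual reason. At each max gate, fix an argument that attains the maximum at $p$. These choices remain valid on a polytope containing $p$, on which $F$ is affine. Minimizing $\|x-F(x)\|_\infty$ over this polytope is a linear program whose length is polynomially bounded in terms of the circuit alone. If $\varepsilon$ is smaller than every positive optimum that a program of this length can have, the optimum is zero, and solving the program gives a fixed point.

Let $\pi$ be the coordinatewise projection of $\boldsymbol{R}^2$ onto $[0,1]^2$, and put

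$$G_j(y)=y_j-F_j(\pi(y)),\qquad j=1,2.$$

By Lemma 3.4, $G_j=\lambda_j(g_j-f_j)$ for nodes of a single averaging circuit. With $\Gamma$ taken from this circuit, set $K=\Gamma+5$. Lemma 3.3, with $\eta=\min(1,\varepsilon/(2\lambda_1),\varepsilon/(2\lambda_2))$, gives a min–max circuit with

$$|\lambda_j(\tilde g_j-\tilde f_j)-G_j|\le\varepsilon\quad\text{on }\Omega. \tag{3.5}$$

Apply Lemma 3.2 to $\tilde f_j,\tilde g_j$. Any solution of the resulting LCP yields a $v\in\Omega$ satisfying (3.2) for these nodes.

The function $\kappa$ is nondecreasing in each argument, and $\kappa(a+t,f+t)=\kappa(a,f)+t$. So it increases strictly when both arguments do. Hence (3.2) implies

$$y_j\,(\tilde g_j-\tilde f_j)\le0.$$

If $y_j>1+\varepsilon$, then $G_j(y)>\varepsilon$, and (3.5) contradicts this inequality. The case $y_j<-\varepsilon$ is excluded in the same way. Therefore $|y_j|\le2$, and $v_0,v_1,v_2$ are within $4$ of one another.

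By (3.1), applied to $f_j$ and $g_j$, the values $\tilde f_j$ and $\tilde g_j$ are within $4+\Gamma+\eta\le K$ of every $v_i$. Thus (3.2) reduces to $\tilde f_j=\tilde g_j$, and (3.5) gives $\|y-F(\pi(y))\|_\infty\le\varepsilon$. Since $\pi$ is nonexpansive and fixes $F(\pi(y))$, the point $p=\pi(y)$ is as required.

Finally, multiplying $q$ by a common denominator makes it integral and only rescales the solutions. ∎

The next result shows that, unless every problem in PPAD is polynomially solvable, Theorem 3.5 holds neither with a $1$-decomposition nor with property (D).

PROPOSITION 3.6. *Suppose $A$ is anchored and $q$ is rational. Then $(q,A)$ can be solved in polynomial time if either* (i) *$\delta(A)=0$ or* (ii) *a $1$-decomposition of $A$ is given.*

*Proof.* (i) Group the indices into classes of equal columns. The diagonal block of each class consists of ones. Draw an arc from a class $C$ to another class $C'$ if $A_{CC'}\ne0$.

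Suppose this digraph has a cycle, and take a shortest one, of length $\ell$. From each class on it, choose a row that produces the outgoing arc. The principal submatrix on the chosen indices is the sum of $I$ and a cyclic permutation matrix. If $\ell=2$, it is singular, and (D) makes the two chosen columns of $A$ equal, a contradiction. If $\ell\ge3$, it has $\ell$ distinct rows, each with two adjacent ones, although there are only $\ell-1$ adjacent pairs of columns.

So $A$ is block triangular after a principal rearrangement, and we may solve one block at a time. For a block of ones with right-hand side $p$, a solution is $(-p_i)^+e_i$, where $p_i$ is a smallest coordinate.

(ii) Write $A=T+ab^t$ and $H=\|q\|_\infty+1$. For a real $\theta$, define in triangular order

$$z_i(\theta)=\min\Bigl(H,\ \bigl(-q_i-\theta a_i-\textstyle\sum_{j\ne i}T_{ij}z_j(\theta)\bigr)^+\Bigr).$$

The map $\theta\mapsto b^tz(\theta)$ is given by a linear circuit and sends the interval $|\theta|\le H\|b\|_1$ into itself. So a fixed point can be found in polynomial time. At that point, $z_i=\min(H,(z_i-w_i)^+)$ for all $i$. Since $A-I\geq 0$, we have $z_i-w_i\le-q_i<H$. Hence $z=(z-w)^+$, which is (1.1). ∎

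The uniqueness of $w$ that follows from Theorem 2.5 of [10] is already lost at defect one, and by an exponential margin.

*Example* 3.7. Take $k=1$ and $K=D=2^r$. Let $(f_1,g_1)$ result from $r$ steps of (3.4), started at $(v_1,v_0)$. The difference $f_1-g_1$ vanishes exactly when $y_1$ is an odd integer with $|y_1|<2^r$. At these points $f_1=g_1=(v_0+v_1)/2$, so the truncations in (3.2) are inactive nearby. Lemma 3.2 gives an anchored matrix of order $4r+6$ and defect at most one, and a $q$ with at least $2^r$ isolated solutions. These have distinct vectors $w$, since the segment between two solutions with the same $w$ consists of solutions.

We have not determined the complexity of the LCP for matrices in $\Lambda\cap\boldsymbol{Q}$ of defect exactly one, apart from the case in Proposition 3.6(ii).
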